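\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\bits}{\{0,1\}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\ind}[1]{\mathbf{1}[#1]}
\newcommand{\iO}{\mathsf{iO}}
\newcommand{\Test}{\mathsf{Test}}
\newcommand{\Com}{\mathsf{Com}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\dead}{\mathrm{dead}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\Var}{\mathrm{Var}}

\title{Reward Maximization in Block MDPs:\\Hard Even When Regression Is Easy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
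\maketitle

\begin{abstract}
We study whether reinforcement learning (RL) in Block MDPs can be computationally harder than regression over the same class of decoders, a question of Golowich, Moitra and Rohatgi. For every inverse-polynomial accuracy, we construct a class for which regression takes polynomial time under \emph{every} distribution, while no polynomial-time learner finds a near-optimal policy. The MDPs have three latent states and two actions. We assume sub-exponentially secure indistinguishability obfuscation and injective one-way functions, together with input-hiding obfuscation of evasive circuits. Without the last assumption, we obtain a family in which regression on the MDP's own distributions takes quasi-polynomial time and RL requires sub-exponential time. The proof starts from an idea in reward poisoning: a learner that is paid in fair coins still has to explore.
\end{abstract}

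\section{Introduction}

A \emph{Block MDP} is an environment in which rich observations are emitted by a small number of hidden states \citep{du19}. The map from observations to states, called the decoder, belongs to a known class $\Phi$. The number of episodes needed to learn such an environment is polynomial in $\log|\Phi|$ and the size of the hidden MDP \citep{jiang17}. Its computational cost is less well understood. Maximizing reward is at least as hard as supervised regression over $\Phi$ \citep{gmr23}, and much of algorithm design rests on the hope that it is not much harder.

\citet[Question 1.3]{gmr24} asked whether some class $\Phi$ makes RL harder than regression, and gave two partial answers. The first is a cryptographic separation with three restrictions: it concerns reward-free exploration, the gap is a prescribed polynomial factor, and regression is solved only on distributions that the MDP generates. The second shows that a regression \emph{oracle} does not suffice for maximizing reward, in a family where regression is itself intractable. Both leave open the possibility that an efficient regression \emph{algorithm} always yields an efficient RL algorithm.

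We separate the two problems without these restrictions. The obstacle is that rewards are labels. If regression is easy, any signal correlated with the hidden state gives away the decoder, so a hardness reduction cannot know enough to compute the rewards. The attacker of \citet{rakhsha21} is in a similar position, since it must drive an unknown learner through an environment about which it knows nothing. It replaces the rewards by fair coins, and the learner's own guarantee then forces it to explore. We use this attack as a cryptographic reduction. Our contributions are as follows.
\begin{enumerate}
\item We construct a decoder class with polynomial-time, distribution-free regression for which reward-directed RL has no polynomial-time algorithm (Theorem~\ref{thm:free}). Under Assumptions~\ref{ass:io} and~\ref{ass:ih}, this answers the question above.
\item Under Assumption~\ref{ass:io} alone, and for the notion of regression used in the earlier separation, we separate time $2^{O(\log^3\lambda)}$ for regression from time $2^{\lambda^{\Omega(1)}}$ for reward-directed RL, where $\lambda$ is the horizon (Theorem~\ref{thm:slot}).
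\item As the main step, we show how to simulate arbitrarily many episodes without knowing any of their hidden states, although each observation carries a program that decodes for anyone holding weakly correlated labels.
\end{enumerate}
As in the earlier separation, the regression accuracy is an arbitrary inverse polynomial that is fixed before the class is chosen. Our cryptographic assumptions are different from, and heavier than, the noisy-parity assumption used there.

\section{Related Work}

\paragraph{Oracles for Block MDPs.}
Algorithms for general Block MDPs call supervised learning oracles of various strengths \citep{du19,misra20,mhammedi23}. \citet{rf25} showed that, under a regularity condition, regression on \emph{pairs} of observations is necessary and sufficient for reward-free episodic RL. They also showed that ordinary regression suffices when the learner can reset. \citet{huang26} compare oracles for low-rank MDPs by the supervised learning calls they require. These works relate problems through oracles. In our result the regression algorithm exists, and the learner may use its code in any way.

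\paragraph{Cryptographic separations in learning.}
The closest work is \citet{gmr24}. From it we take the principle that all fixed action sequences should induce the same distribution of hidden states. Placing a public evaluation key inside every example, so that labeled data unlock the concept, is an idea from separations for private learning \citep{bz16,bcd24}. Our key must tolerate labels that are almost pure noise, and it must remain useless to someone who sees many dependent trajectories.

\paragraph{Exploration under uninformative rewards.}
\citet[Lemma 5.1]{rakhsha21} proved that a tabular learner receiving Bernoulli$(1/2)$ rewards visits every state-action pair. Their proof compares that run with two opposite reward hypotheses, following \citet{mt04}. Lemma~\ref{lem:force} is their argument, specialized to the first visit. They assume that every policy reaches every state. We apply the argument to a state that almost no policy reaches.

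\paragraph{Obfuscation.}
Indistinguishability obfuscation \citep{barak01} can be based on well-studied assumptions \citep{jls21}. We use punctured programming \citep{sw14}, with one hybrid for each input as in \citet{cltv15}. Input-hiding obfuscation is due to \citet{barak14}. Hiding a proximity test by decoding first and then checking a hash of the result is also a known method \citep{ds05,wz17}. We design a code that makes this method work for trajectories.

\section{Problem Setup}

\subsection{Preliminaries and Definitions}
A Block MDP has a horizon $H$, latent states $S$, actions $A$, observations $\cX$ and a decoder $\phi:\cX\to S$. At step $h$, the latent state $s_h$ emits a fresh observation $x_h$ from a distribution that depends only on $(h,s_h)$ and is supported on $\phi^{-1}(s_h)$. The learner sees $x_h$ and chooses $a_h$. The laws of the reward and of $s_{h+1}$ depend only on $(h,s_h,a_h)$. The MDP is \emph{$\Phi$-decodable} if $\phi\in\Phi$. A policy is \emph{$\alpha$-optimal} if its expected total reward is within $\alpha$ of the maximum. In our MDPs the total reward lies in $[0,1]$.

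All objects are indexed by a parameter $\lambda$, and all statements are for sufficiently large $\lambda$. We write $z_{<h}$ for the first $h-1$ bits of a string $z$.

\subsection{Computational Problems}
\paragraph{Regression.}
An algorithm receives i.i.d.\ samples $(x,y)$ with $x\sim D$, $y\in\bits$ and $\E[y\mid x]=f(\phi(x))$. The distribution $D$, the decoder $\phi\in\Phi$ and the function $f:S\to[0,1]$ are unknown. The algorithm is \emph{$\epsilon$-accurate} if, with probability at least $1-\delta$, it outputs a circuit $\hat g$ such that
\[
\E_{x\sim D}\big(\hat g(x)-f(\phi(x))\big)^2\le\epsilon .
\]
In \emph{regression over $\Phi$}, $D$ is arbitrary. In \emph{$\cM$-realizable regression}, $D$ is a mixture of the emission distributions of some $M\in\cM$, and $\phi$ is the decoder of $M$. This covers the distribution of observations under any policy at any step.

\paragraph{Learners.}
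A learner interacts with an MDP in episodes and then outputs a description of a policy. The policy may depend on the history and need not be efficiently computable. The learner \emph{solves} a family $\cM$ if, on every $M\in\cM$, its output is $1/3$-optimal with probability at least $2/3$. Learners may be non-uniform. A learner that runs in time $T$ uses at most $T$ episodes.

\subsection{Cryptographic Assumptions}
A primitive is \emph{polynomially secure} if polynomial-size circuits break it with negligible probability or advantage. It is \emph{sub-exponentially secure} if, for some $c>0$, circuits of size $2^{\lambda^c}$ break it with probability or advantage at most $2^{-\lambda^c}$.

An indistinguishability obfuscator $\iO$ is a polynomial-time randomized map that sends each circuit to an equivalent circuit, such that the obfuscations of any two equivalent circuits of equal size are indistinguishable.

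\begin{assumption}\label{ass:io}
There exist a sub-exponentially secure indistinguishability obfuscator for circuits and a sub-exponentially secure injective one-way function.
\end{assumption}

This assumption yields sub-exponentially secure versions of three standard tools \citep{ggm86,bw13,gl89}:
\begin{itemize}
\item Pseudorandom functions (PRFs).
\item Puncturable PRFs $F_K$. For any point $x$, a punctured key evaluates $F_K$ at all other points, and $F_K(x)$ is indistinguishable from uniform given that key.
\item An injective commitment $\Com(v)$, where $v=(\mu,\text{coins})$ and $\mu\in\bits^\lambda$. Commitments to any two values of $\mu$ are indistinguishable.
\end{itemize}

A collection of polynomial-size Boolean circuits is \emph{evasive} if every fixed input is accepted by a random member with negligible probability. An \emph{input-hiding obfuscator} maps each member to an equivalent polynomial-size circuit. Given the obfuscation of a random member, a polynomial-size adversary must have only a negligible probability of finding an accepted input \citep{barak14}.

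\begin{assumption}\label{ass:ih}
Every evasive collection has an input-hiding obfuscator.
\end{assumption}

\begin{remark}
We use Assumption~\ref{ass:ih} only in Theorem~\ref{thm:free}, and only for the explicit collection in Appendix~\ref{app:ih}. It follows from strong indistinguishability obfuscation \citep{bckp14}, under which an obfuscated evasive circuit is indistinguishable from an obfuscated zero circuit. We do not know how to derive it from Assumption~\ref{ass:io}.
\end{remark}

\section{Overview of the Construction and Main Results}

We first describe a combination lock with encrypted states. We then add a program to its observations that makes regression easy. Fix a constant $C\ge1$ and set
\[
H=\lambda,\qquad \epsilon=\lambda^{-C},\qquad \eta=\epsilon/(32H).
\]

\subsection{The Encrypted Lock}
Let $S=\{0,1,\bot\}$ and $A=\bits$. The states $0$ and $1$ are \emph{live}, and $s_1$ is a uniform live state. If $s_h$ is live and $a_h=s_h$, then $s_{h+1}$ is a uniform live state. Otherwise $s_{h+1}=\bot$.

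Rewards are zero before step $H$. At step $H$ there are three hypotheses. Under hypothesis $0$ the reward is Bernoulli$(1/2)$. Under $+$ and $-$ it is Bernoulli$(1/2)$ in state $\bot$, while in a live state it equals $a_H$ under $+$ and $1-a_H$ under $-$.

At step $h$, a state is represented by a \emph{pattern} $z\in\bits^h$. Let $\cl_h(z)=z_h$ if $z_{<h}=0^{h-1}$, and $\cl_h(z)=\bot$ otherwise. Each live state has exactly one pattern. For $h\ge2$, let $\dead_h$ map $\bits^{2\lambda}$ onto the other $2^h-2$ patterns by reduction modulo $2^h-2$. On a uniform input, its output is within total variation distance $2^{-\lambda}$ of uniform.

A \emph{tag} at step $h$ is a string $t$ of length $(H+1)\lambda+h-1$. Any function $F$ with values $F(h,t)\in\bits^h$ defines a decoding rule
\[
\phi^F(h,t,c)=\cl_h\big(c\oplus F(h,t)\big),\qquad c\in\bits^h .
\]

\subsection{The Decoding Program}
Let $N$ be a power of two with $40\lambda/\eta^2\le N\le 2^\lambda$. A \emph{batch} consists of a step $h$ and entries $(t_i,c_i,u_i)_{i=1}^N$, with signs $u_i\in\{-1,0,1\}$. It is \emph{admissible} if $\sum_iu_i=0$ and it meets one more condition, which depends on the variant:
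\begin{itemize}
\item \textbf{Free variant.} The pairs $(t_i,c_i)$ are distinct.
\item \textbf{Slotted variant.} The first $\log_2N$ bits of $t_i$, called its \emph{slot}, spell $i-1$.
\end{itemize}
The batch \emph{passes} for $F$ if it is admissible and
\begin{equation}\label{eq:pass}
\max\{|Z_0|,|Z_1|\}\ge\eta N,\qquad\text{where } Z_s=\sum_{i=1}^N u_i\ind{\phi^F(h,t_i,c_i)=s}.
\end{equation}
The circuit $\Test^F$ takes a batch, a triple $(h',t',c')$ and a state $s'$. It outputs $1$ if and only if the batch passes and $\phi^F(h',t',c')=s'$. A single passing batch therefore decodes all observations.

A seed $\zeta\in\bits^\lambda$ is expanded by a PRF into a puncturable key $K$ and coins for the obfuscator. Let $P_\zeta=\iO(\Test^{F_K})$, with the padding and security parameters given in Appendix~\ref{app:sim}. The space $\cX$ consists of one dummy symbol and all tuples $(P,h,t,c)$, where $P$ is any circuit description of the same length as $P_\zeta$. Let $n$ be the length of an observation. Define
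\[
\phi_\zeta(P,h,t,c)=\phi^{F_K}(h,t,c)\ \text{ if }P=P_\zeta,\qquad \phi_\zeta=\bot\ \text{ on all other observations}.
\]
State $s$ at step $h$ emits $(P_\zeta,h,t,z\oplus F_K(h,t))$ with a uniform tag $t$. If $s$ is live then $z=0^{h-1}s$, and otherwise $z$ is $\dead_h$ of a uniform string. The unreachable state $\bot$ at step $1$ emits the dummy symbol. This defines three MDPs $M^0_\zeta$, $M^+_\zeta$ and $M^-_\zeta$. Put
\[
\Phi=\{\phi_\zeta:\zeta\in\bits^\lambda\},\qquad \cM=\{M^+_\zeta,M^-_\zeta:\zeta\in\bits^\lambda\}.
\]

\subsection{Main Results}
In both theorems, $\cM$ is a family of $\Phi$-decodable Block MDPs with $|S|=3$, $|A|=2$, $H=\lambda$ and $\log_2|\Phi|\le\lambda$.

\begin{theorem}\label{thm:free}
Suppose that Assumptions~\ref{ass:io} and~\ref{ass:ih} hold. For every $C\ge1$, the free variant can be instantiated with $n=\poly(\lambda)$ so that:
\begin{enumerate}
\item $\lambda^{-C}$-accurate regression over $\Phi$ takes time $\poly(\lambda,\log(1/\delta))$ under every distribution;
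\item no polynomial-time learner solves $\cM$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:slot}
Suppose that Assumption~\ref{ass:io} holds. For every $C\ge1$, the slotted variant can be instantiated with $n=2^{O(\log^3\lambda)}$ so that:
\begin{enumerate}
\item $\lambda^{-C}$-accurate $\cM$-realizable regression takes time $\poly(n,\log(1/\delta))$;
\item for some $c>0$, no learner running in time $2^{\lambda^c}$ solves $\cM$.
\end{enumerate}
\end{theorem}

The learner is asked only for constant accuracy, and $\poly(\lambda)$ episodes would suffice if computation were free. The lower bounds hold even though the learner knows the latent transitions and may output a policy that is too expensive to run.

\section{Technical Details of the Construction}

This section states the lemmas behind the two theorems and explains how they fit together. All proofs are in the Appendix.

\subsection{Forced Exploration}
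Let $V$ be the event that some episode of the learner is in a live state at step $H$.

\begin{lemma}\label{lem:force}
If a learner solves $\cM$, then for every $\zeta$ its run on $M^0_\zeta$ satisfies $\Pr(V)\ge1/3$.
\end{lemma}

The rewards of $M^0_\zeta$ can be produced without knowing any state. It therefore suffices to show that an efficient algorithm that receives only fair coins cannot cause $V$. This reduction never evaluates the output policy.

\subsection{Regression}
\begin{lemma}\label{lem:reg}
In the free variant, $\epsilon$-accurate regression over $\Phi$ takes time $\poly(n,N,\log(1/\delta))$. In the slotted variant, the same holds for $\cM$-realizable regression.
\end{lemma}

The algorithm memorizes frequent observations. On the others, either the target is nearly constant at each step, or the labels at some step are correlated with the states. In the first case constants predict well. In the second, differences of labels are the signs of a passing batch.

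\subsection{Simulating Episodes without Their States}\label{sec:seal}
A direct security argument is circular. The program is useless only while the states are hidden, and the states are hidden only while the program is useless. Nor can we appeal to the entropy of the key, since a long sequence of trajectories determines the decoder on the observations that matter.

We break the circle by moving the environment's randomness into the program. Give each episode a secret \emph{name} $e=(\alpha,j_1,\dots,j_H)$, whose components have $\lambda$ bits each. For an action prefix $a\in\bits^{h-1}$, write
\[
\langle e,a\rangle_h=(j_h,\alpha,\beta),
\]
where $\beta$ lists the other $j_g$ and then $a$. This is a bijection between pairs $(e,a)$ and tags at step $h$.

A \emph{schedule} is a pair of functions $b(e)\in\bits^H$ and $w(h,e,a)\in\bits^{2\lambda}$. We think of $b(e)$ as the combination of the lock in episode $e$. The pattern that this episode shows after actions $a$ is
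\begin{equation}\label{eq:mask}
m(h,\langle e,a\rangle_h)=
\begin{cases}
0^{h-1}b_h(e)&\text{if }a=b_{<h}(e),\\
\dead_h(w(h,e,a))&\text{otherwise.}
\end{cases}
\end{equation}

\begin{definition}
A \emph{sealed schedule of size $B$} is a distribution over triples $(b,w,\widetilde C)$ of circuits of size at most $B$ with the following properties.
\begin{itemize}
\item[(S1)] Oracle access to $(b,w)$, without $\widetilde C$, is indistinguishable from access to random functions.
\item[(S2)] With probability at least $1-2^{-\lambda}$, the circuit $\widetilde C$ is equivalent to $\Test^m$.
\item[(S3)] Given $\widetilde C$, it is hard to find a pair of the form $(e,b(e))$.
\end{itemize}
It is polynomially or sub-exponentially secure according to the strength of (S1) and (S3).
\end{definition}

A sealed schedule appears only in the analysis. The construction uses just the number $B$, for padding.

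\begin{lemma}\label{lem:sim}
Suppose that Assumption~\ref{ass:io} holds and that a sealed schedule of size $B\ge N$ exists. Run a time-$T$ algorithm on $M^0_\zeta$ with uniform $\zeta$. Then $\Pr(V)=o(1)$ in each of the following cases:
\begin{enumerate}
\item the sealed schedule is polynomially secure, and $B,T\le\poly(\lambda)$;
\item it is sub-exponentially secure, $B\le2^{\poly(\log\lambda)}$, and $T\le2^{\lambda^c}$ for a small enough constant $c>0$.
\end{enumerate}
\end{lemma}

In the proof, each tag secretly encodes $(e,a)$. We shift $F_K$ by the mask $m$, both in the program and in the emissions. The shift cancels the pattern in every observation. After that, the states influence the learner only through $\widetilde C$.

\subsection{Constructing Sealed Schedules}
\begin{lemma}\label{lem:ih}
Under Assumptions~\ref{ass:io} and~\ref{ass:ih}, the free variant has a polynomially secure sealed schedule with $N,B\le\poly(\lambda)$.
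\end{lemma}

\begin{lemma}\label{lem:code}
Under Assumption~\ref{ass:io}, the slotted variant has a sub-exponentially secure sealed schedule with $N,B\le2^{O(\log^3\lambda)}$.
\end{lemma}

For Lemma~\ref{lem:ih}, limited independence of the schedule makes $\Test^m$ evasive. For Lemma~\ref{lem:code}, the schedule is an encoding of a secret $v$, and every passing batch can be list-decoded to $v$. The circuit $\widetilde C$ then needs only a commitment to $v$.

\begin{remark}
With resets, both families are solved in time $\poly(n,N)$. From one initial observation, draw $N/2$ successors under each action, resampling as needed to obtain an admissible batch. Give the two halves opposite signs. One half is live and the other is not, so $|Z_0+Z_1|=N/2$ and the batch passes. The learner can then decode, reach step $H$, and read off the reward hypothesis.
\end{remark}

\section{Conclusions and Discussion}
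Under obfuscation assumptions, an efficient regression algorithm for a decoder class need not give an efficient algorithm for maximizing reward. Fair-coin rewards reduce the problem to reaching one state, and a sealed schedule shows that this state is out of reach.

Two questions remain. First, our class depends on the accuracy exponent $C$, and its observations are longer than $1/\epsilon$. We do not obtain a single class with regression time $\poly(n,1/\epsilon)$ for all $\epsilon$. Second, the slotted test is of no help when a distribution concentrates on one slot, which is why the distribution-free result uses Assumption~\ref{ass:ih}. A sealed schedule for the free variant from Assumption~\ref{ass:io} alone would remove it.

\appendix
\section*{Appendices: Table of Contents}
\begin{itemize}
\item Appendix~\ref{app:force} proves that the learner must explore.
\item Appendix~\ref{app:reg} gives the regression algorithm and its analysis.
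\item Appendix~\ref{app:sim} proves that episodes can be simulated without their states.
\item Appendices~\ref{app:ih} and~\ref{app:code} construct the two sealed schedules.
\item Appendix~\ref{app:main} proves Theorems~\ref{thm:free} and~\ref{thm:slot}.
\end{itemize}

\section{Proof for forced exploration}\label{app:force}
\begin{proof}[\bf Proof of Lemma~\ref{lem:force}]
Fix $\zeta$. For a policy, let $p_a$ be the probability that $s_H$ is live and $a_H=a$. This is the same under all three hypotheses. The value of the policy in $M^\pm_\zeta$ is $\frac12\pm\frac12(p_1-p_0)$, and both optimal values are $1$. Hence the events $E_+$ and $E_-$, that the output is $1/3$-optimal in $M^+_\zeta$ and in $M^-_\zeta$ respectively, are disjoint.

The three runs can be coupled so that they agree until the first visit to a live state at step $H$. So $V$ has the same probability in all of them, and their laws agree on the complement $V^c$. Therefore
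\[
\tfrac43\le{\Pr}_+(E_+)+{\Pr}_-(E_-)\le{\Pr}_0(E_+\cap V^c)+{\Pr}_0(E_-\cap V^c)+2{\Pr}_0(V)\le1+{\Pr}_0(V).\qedhere
\]
\end{proof}

\section{Proof for regression}\label{app:reg}
\begin{proof}[\bf Proof of Lemma~\ref{lem:reg}]
Let $g=f\circ\phi_\zeta$, $\gamma=4\eta=\epsilon/(8H)$ and $\rho=\gamma/(20N^2)$. The \emph{cell} $(P,h)$ is the set of observations that begin with $(P,h)$. The $H$ cells with $P=P_\zeta$ are \emph{genuine}, and $g$ is constant outside them. The \emph{error} of a partition of $\cX$ is the least squared $L_2(D)$ distance from $g$ to a function that is constant on each part.

One trial of the algorithm produces a list of partitions.
\begin{enumerate}
\item Draw $\lceil\rho^{-1}\ln(20(H+\rho^{-1}))\rceil$ samples and form the \emph{base partition}. In the free variant, each sampled observation is a part by itself. In both variants, what is left of each sampled cell is a part, called a \emph{remainder}. Everything else forms one last part.
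\item Draw $\lceil1/\rho\rceil$ new samples. For each remainder $U$, select the first $N$ samples in $U$ (free variant), or the first sample in $U$ with each slot (slotted variant). Skip $U$ if there are not enough samples. Otherwise form a batch with signs
\[
u_{2i-1}=y_{2i-1}-y_{2i},\qquad u_{2i}=-u_{2i-1}.
\]
\item For each such batch, taken from a cell $(P,h)$, form the following partition. An observation $(P,h',t',c')$ goes to the part $(h',s')$, where $s'$ is the first state for which $P$ accepts the batch together with $(h',t',c')$ and $s'$. Take $s'=\bot$ if there is no such state. All other observations form one more part.
\end{enumerate}
We claim that with probability at least $0.8$, some listed partition has error at most $\epsilon/4$.

With probability at least $0.95$, the first sample hits every observation of mass at least $\rho$ and every genuine cell of mass at least $\rho$. Condition on such a first sample. The last part of the base partition then contributes at most $H\rho$ to the error. Singletons and non-genuine remainders contribute nothing. If every genuine remainder $U$ has $D(U)\Var(g\mid U)\le\gamma$, the base partition has error at most $H\rho+H\gamma\le\epsilon/4$.

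Otherwise, some genuine remainder $U$ has $D(U)\ge\gamma$ and $\Var(g\mid U)\ge\gamma$. Extend the second sample to an infinite stream. The expected time to fill the batch for $U$ is at most $N^2/\gamma$. By Markov's inequality, $U$ is skipped with probability at most $0.05$.

In the free variant, the selected samples are i.i.d.\ from $D(\cdot\mid U)$. The atoms of this distribution have mass at most $\rho/\gamma$, so the observations are distinct except with probability $N^2\rho/\gamma=0.05$. In the slotted variant, $U$ is a whole cell, and under a mixture of emissions the slot is uniform and independent of the state and label. In both variants, therefore, the selected state-label pairs are i.i.d.\ with their conditional law given $U$.

The sum $\sum_iu_ig(x_i)$ consists of $N/2$ independent terms
\[
(y_{2i-1}-y_{2i})\big(g(x_{2i-1})-g(x_{2i})\big)\in[-1,1],
\]
each with mean $2\Var(g\mid U)\ge2\gamma$. By Hoeffding's inequality, the sum is at least $\gamma N/2$ except with probability $e^{-\gamma^2N/4}\le0.05$. Since $\sum_iu_i=0$,
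\[
\sum_iu_ig(x_i)=\big(f(0)-f(\bot)\big)Z_0+\big(f(1)-f(\bot)\big)Z_1\le|Z_0|+|Z_1|.
\]
Thus \eqref{eq:pass} holds. The circuit $P_\zeta$ is equivalent to $\Test^{F_K}$, so the partition from this batch determines $\phi_\zeta$ on all of $\cX$ and has error zero. This proves the claim.

Run $O(\log(2/\delta))$ trials, so that some partition has error at most $\epsilon/4$ with probability at least $1-\delta/2$. Consider all predictors that are constant on the parts of some listed partition and take values in a grid of spacing at most $\epsilon/4$ in $[0,1]$. One of them has squared error at most $\epsilon/2$. The logarithm of their number is $\poly(N,\log(1/\delta))$. Minimize the empirical square loss over them on a fresh sample, which can be done part by part. By Hoeffding's inequality and a union bound, $\poly(N,\log(1/\delta))$ samples give excess loss at most $\epsilon/2$ with probability at least $1-\delta/2$.
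\end{proof}

The proof is unchanged if $f$ also depends on the step within the genuine cells. The results therefore also hold under the convention that the step is part of the latent state.

\section{Proofs for the simulation}\label{app:sim}
Every circuit obfuscated below is first padded to one common size $\poly(B,\lambda)$, large enough for all of them. This includes the circuit in the definition of $P_\zeta$. We choose a key length $\poly(\lambda)$ for $F_K$ and a security parameter $\poly(B,\lambda)$ for $\iO$, so that circuits of size $2^\lambda$ have advantage at most $2^{-5\lambda^2}$ against either. Sub-exponential security allows this, and it gives $n=\poly(B,\lambda)$. Throughout, $B\le2^{\poly(\log\lambda)}$.

\begin{lemma}\label{lem:shift}
Let $\Delta$ be a fixed circuit that fits within the padding and has the same domain and range as $F_K$. A distinguisher of size $2^{\lambda/2}$ receives $\iO(\Test^F)$ and oracle access to $F$. Its advantage in distinguishing $F=F_K$ from $F=F_K\oplus\Delta$ is at most $2^{-\lambda}$.
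\end{lemma}
\begin{proof}
List the domain in lexicographic order as $x_1,x_2,\dots$. It has at most $2^{3\lambda^2}$ points. Let $F^{(i)}$ equal $F_K\oplus\Delta$ on the first $i$ points and $F_K$ on the rest. We pass from $F^{(i-1)}$ to $F^{(i)}$ in four steps, each applied to both the circuit and the oracle.
\begin{enumerate}
\item Compute $F^{(i-1)}$ from the key punctured at $x_i$ and the stored value $y=F_K(x_i)$.
\item Replace $y$ by a uniform string.
\item Replace $y$ by $F_K(x_i)\oplus\Delta(x_i)$.
\item Compute the resulting function, which is $F^{(i)}$, from the unpunctured key.
\end{enumerate}
Steps 1 and 4 preserve the function, so the security of $\iO$ applies. Steps 2 and 3 use security at the punctured point, together with the fact that a uniform string shifted by $\Delta(x_i)$ is uniform. Two more uses of $\iO$ account for the two ends of the sequence. The total advantage is at most $(4\cdot2^{3\lambda^2}+2)2^{-5\lambda^2}\le2^{-\lambda}$.
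\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:sim}]
We follow $\Pr(V)$ through four games. In all of them, the final reward is a fair coin. Every reduction has size $\poly(T,B,\lambda)$.

\paragraph{Game 0.}
This is the run on $M^0_\zeta$, except that $K$ and the obfuscator's coins are uniform. PRF security shows that this changes $\Pr(V)$ by $o(1)$. We may equivalently sample each episode by drawing a uniform combination $b\in\bits^H$ in advance. Then $s_h=b_h$ if $a_{<h}=b_{<h}$, and $s_h=\bot$ otherwise.

\paragraph{Game 1.}
Draw a sealed schedule $(b,w,\widetilde C)$ and an independent PRF $G$. Define a two-round Feistel permutation on the tags at step $h$:
\[
\Pi_h(j,\alpha,\beta)=(j,\alpha',\beta'),\qquad\beta'=\beta\oplus G(h,0,\alpha),\qquad\alpha'=\alpha\oplus G(h,1,\beta').
\]
Outputs of $G$ are truncated to the required length. The map $\Pi_h$ is efficiently invertible given the key of $G$, and it preserves slots.

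Each episode now draws a uniform name $e$. At step $h$ it uses the tag and pattern
\[
t_h=\Pi_h(\langle e,a_{<h}\rangle_h),\qquad z_h=m(h,\langle e,a_{<h}\rangle_h).
\]
The event $V$ is that $a_{<H}=b_{<H}(e)$ in some episode. The program is unchanged, and $\widetilde C$ is not used.

To compare this with Game 0, replace $b$, $w$ and $G$ by random functions. By (S1) and PRF security, this costs $o(1)$. Suppose next that each episode used fresh random functions. Its combination and dead patterns would then be distributed as in Game 0. Each pair $(\alpha',\beta')$ would be uniform and independent of the name, the patterns and the past, so each $j_h$ would still be uniform when revealed. This is exactly Game 0.

Shared and fresh random functions can be coupled to agree unless two episodes have the same $\alpha$, or the same $\beta'$ at the same step. Both strings have at least $\lambda$ bits, so this has probability at most $(H+1)T^22^{-\lambda}=o(1)$.

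\paragraph{Game 2.}
Let $\Delta(h,t)=m(h,\Pi_h^{-1}(t))$. Replace $F_K$ by $F_K\oplus\Delta$, both in the program and in the emissions. For any fixed schedule and key of $G$, the game and the event $V$ can be simulated from the obfuscated circuit and an oracle for the function. By Lemma~\ref{lem:shift}, $\Pr(V)$ changes by at most $2^{-\lambda}$.

Since $\Delta(h,t_h)=z_h$, the last component of each observation is now
\begin{equation}\label{eq:cancel}
c_h=z_h\oplus F_K(h,t_h)\oplus\Delta(h,t_h)=F_K(h,t_h).
\end{equation}

\paragraph{Game 3.}
Consider the map
\[
(h,t,c)\longmapsto\big(h,\ \Pi_h^{-1}(t),\ c\oplus F_K(h,t)\big).
\]
It is a bijection that preserves steps and slots, so a batch is admissible if and only if its image is. Moreover, $\phi^{F_K\oplus\Delta}$ of a triple equals $\phi^m$ of its image. Hence $\Test^{F_K\oplus\Delta}$ is equivalent to applying this map to every triple in the input and then running $\Test^m$.

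In Game 3, we obfuscate the circuit that applies the map and then runs $\widetilde C$. By (S2) and the security of $\iO$, $\Pr(V)$ changes by $o(1)$.

\paragraph{Conclusion.}
By \eqref{eq:cancel}, an adversary given only $\widetilde C$ can produce the algorithm's whole view in Game 3. It chooses $K$, $G$, the names and the rewards itself. It then picks one of the at most $T$ episodes at random, and outputs the name $e$ and the actions $a_{<H}$ followed by a random bit. This equals $(e,b(e))$ with probability at least $\Pr(V)/(2T)$.

In case 1, (S3) makes this probability negligible. In case 2, it is at most $2^{-\lambda^{c'}}$ for some $c'>0$, and we take $c$ smaller than $c'$ and all the other security exponents. In both cases $\Pr(V)=o(1)$ in Game 3, and hence in the original run.
\end{proof}

\section{Proof for the free variant}\label{app:ih}
Both sealed schedules use the following hash function. Given $k$, add a PRF to a uniformly random polynomial of degree less than $k$ over $\F_{2^{4\lambda^2}}$, and keep $2\lambda$ output bits. The result $R$ is $k$-wise independent. As an oracle, it is also sub-exponentially pseudorandom. Tuples of arguments are encoded injectively as field elements.

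We also record one fact. Suppose that $b_1(e),\dots,b_h(e)$ and $w(h,e,a)$ are uniform and independent. Then \eqref{eq:mask} equals each live pattern with probability $2^{-h}$, and it is otherwise a nearly uniform dead pattern. So it is within total variation distance $2^{-\lambda}$ of uniform on $\bits^h$. For every $c$ and every live $s$, this gives
\begin{equation}\label{eq:marg}
\big|\Pr[\phi^m(h,\langle e,a\rangle_h,c)=s]-2^{-h}\big|\le2^{-\lambda}.
\end{equation}

\begin{proof}[\bf Proof of Lemma~\ref{lem:ih}]
Let $N$ be the least power of two that is at least $40\lambda/\eta^2$, and take $k=2N$. Let $b(e)$ be the first $H$ bits of $R(0,e)$, and let $w(h,e,a)=R(1,h,e,a)$. Property (S1) follows from the pseudorandomness of $R$.

Let $C_R$ be a circuit with two modes. In the first it computes $\Test^m$. In the second it accepts $(e,b')$ if and only if $b'=b(e)$. We show that the collection $\{C_R\}$ is evasive. A fixed input of the second mode is accepted with probability $2^{-H}$.

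For the first mode, fix an admissible batch and a live state $s$. The statistic $Z_s$ depends on at most $N$ values of $b$ and at most $N$ values of $w$. These values are independent and uniform. By \eqref{eq:marg} and $\sum_iu_i=0$,
\[
|\E Z_s|\le N2^{-\lambda}\le\eta N/2 .
\]
Entries with a common tag have distinct $c_i$, so at most one of them decodes to $s$. Changing $m$ at one tag therefore changes $Z_s$ by at most $2$. At step $h$, changing one value of $w$ affects at most one tag. Changing one value $b(e)$ affects at most two, namely those of the old and the new prefix. McDiarmid's inequality gives
\[
\Pr(|Z_s|\ge\eta N)\le2\exp\Big(-\frac{2(\eta N/2)^2}{4N+16N}\Big)=2e^{-\eta^2N/40}\le2e^{-\lambda}.
\]
So the batch passes with probability at most $4e^{-\lambda}$, and the collection is evasive.

Let $\widetilde C$ be an input-hiding obfuscation of $C_R$ with the mode fixed to the first. Then (S2) always holds. A pair $(e,b(e))$ is an accepted input of $C_R$, so (S3) follows from input hiding.
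\end{proof}

\section{Proofs for the slotted variant}\label{app:code}
We use weighted list decoding of Reed--Solomon codes.

\begin{lemma}[\citealp{gs99}]\label{lem:gs}
Suppose that distinct points of $\F^2$ are given non-negative integer weights $\omega_i$, and let $d\ge1$. In deterministic time $\poly(|\F|,d,\sum_i\omega_i)$, one can list all polynomials of degree at most $d$ whose graphs have total weight greater than $(d\sum_i\omega_i^2)^{1/2}$.
\end{lemma}

\paragraph{Parameters.}
Let $v=(\mu,\text{coins})$ be a uniform input of $\Com$, and let $d=\poly(\lambda)$ be its length. Set
\[
L=\lceil\log_2(16/\eta)\rceil,\qquad\ell=\lceil640\lambda^2/\eta^2\rceil,\qquad r_0=\lceil128\lambda/\eta^2\rceil .
\]
Let $q$, $N$ and $|\F|$ be the least powers of two that satisfy
\[
q>16\,d\,\ell(L+2)/\eta^2,\qquad N\ge4q^{2L+3}r_0/\eta,\qquad|\F|\ge Hq^{L+2}.
\]
Then $L=O(\log\lambda)$ and $q=\poly(\lambda)$. Both $N$ and $|\F|$ are $2^{O(\log^2\lambda)}$, and $|\F|^{L+2}=2^{O(\log^3\lambda)}\le2^\lambda$. Take the hash function $R$ of Appendix~\ref{app:ih} with $k=N\ell(L+3)$.

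\paragraph{The schedule.}
The \emph{color} of a name $e$ at step $g$ is the string of the first $\log_2q$ bits of $j_g$. Let $J_g(e)\in\F$ injectively encode $g$ and the colors of $e$ at steps $g,\dots,\min\{g+L+1,H\}$. Let $p_v$ be the polynomial over $\F$ whose coefficients are the bits of $v$, and put $\sigma_g(e)=p_v(J_g(e))$.

Call a step \emph{secret} if it is a multiple of $L+2$. Writing $R_1$ for the first bit of $R$, define
\begin{equation}\label{eq:sched}
b_g(e)=\begin{cases}R_1(0,g,e,0)\oplus\mu_g&\text{if $g$ is secret},\\R_1(0,g,e,\sigma_g(e))&\text{otherwise},\end{cases}
\qquad w(h,e,a)=R(1,h,e,a,\sigma_h(e)).
\end{equation}

\paragraph{Scores.}
Fix a step $h$, a live state $s$ and a sign $\xi\in\{-1,1\}$. Let $W=\{\max\{1,h-L-1\},\dots,h\}$. A \emph{guess} is a tuple $\sigma\in\F^W$. Given an entry $(\langle e,a\rangle_h,c,u)$ and a guess, use $\sigma_g$ in place of $\sigma_g(e)$ in \eqref{eq:sched}. This yields values $\hat b_g$ for the non-secret $g\in W$ and a value $\hat w$, without any knowledge of $v$. The \emph{score} of the entry is defined in two cases.
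\begin{itemize}
\item If $h\le L+1$, then $W=\{1,\dots,h\}$ contains no secret step. The guessed values determine the pattern \eqref{eq:mask}, and hence a decoded state $\hat s$. The score is $\xi u(\ind{\hat s=s}-2^{-h})$.
\item If $h\ge L+2$, the score is $1$ if $a_g=\hat b_g$ for all non-secret $g\in W\setminus\{h\}$, or if $\cl_h(c\oplus\dead_h(\hat w))\ne\bot$. Otherwise it is $0$.
\end{itemize}
Scores lie in $[-1,1]$ and have two further properties.

First, for a fixed entry and guess, the mean score over $R$ is at most $\eta/4$. For $h\le L+1$ this follows from \eqref{eq:marg}. For $h\ge L+2$, the set $W\setminus\{h\}$ has at least $L$ non-secret steps, so the mean is at most
\[
2^{-L}+\frac{2}{2^h-2}+2^{-\lambda}\le2^{1-L}+2^{-\lambda}\le\eta/4 .
\]

Second, suppose that a batch passes for $m$, and score each entry with its \emph{true guess} $(\sigma_g(e))_{g\in W}$. Then for some $(s,\xi)$ the total score is at least $\eta N$. For $h\le L+1$, the total equals $\xi Z_s$ because $\sum_iu_i=0$. For $h\ge L+2$, every entry that decodes to a live state has score $1$ by \eqref{eq:mask}, and there are at least $\max_s|Z_s|$ such entries.

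Call a guess \emph{good} for a set of $r$ entries if their total score under it is at least $\eta r/2$. Call two guesses \emph{disjoint} if they differ in every coordinate.

\begin{lemma}\label{lem:inner}
With probability at least $1-2^{-\lambda}$ over $R$, the following holds for all $(h,s,\xi)$. No set of $r\in[r_0,N]$ entries with distinct names has $\ell$ pairwise disjoint good guesses.
\end{lemma}
\begin{proof}
Fix $(h,s,\xi)$, the entries, and $\ell$ pairwise disjoint guesses. The $r\ell$ scores read $R$ on disjoint sets of at most $L+3$ inputs each, so they are independent. By Hoeffding's inequality and the first property, each guess is good with probability at most $e^{-\eta^2r/32}$. All are good with probability at most $e^{-\ell\eta^2r/32}$.

There are at most $2^{5\lambda^2r}$ choices of $(h,s,\xi)$ and the entries, and at most $2^{\ell\lambda}$ choices of the guesses. By the choice of $\ell$ and $r_0$, both $5\lambda^2r$ and $\ell\lambda$ are at most $\ell\eta^2r/128$. The failure probability is thus at most
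\[
\sum_{r\ge r_0}e^{-\ell\eta^2r/64}\le\sum_{r\ge1}e^{-10\lambda^2r}\le2^{-\lambda}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:decode}
There is a deterministic algorithm that takes $R$ and a batch, runs in time $2^{O(\log^3\lambda)}$, and outputs a list of strings. If $R$ satisfies the conclusion of Lemma~\ref{lem:inner} and the batch passes for $m$, then the list contains $v$.
\end{lemma}
\begin{proof}
If the batch is not admissible, output the empty list. Otherwise the slots, which are prefixes of $j_h$, are all different. So the names are distinct, and each color at step $h$ occurs in exactly $N/q$ entries.

Group the entries by the tuple $(J_g(e))_{g\in W}$. This tuple depends on the colors of at most $2L+3$ steps, so there are at most $q^{2L+3}$ groups. All entries of a group have the same true guess. Call a group \emph{large} if it has at least $r_0$ entries.

For each of the four pairs $(s,\xi)$, do the following. In every large group, enumerate all guesses and greedily build a maximal family of pairwise disjoint good guesses. For each member $\sigma$ of the family and each $g\in W$, add the size of the group to the weight of the point $(J_g,\sigma_g)\in\F^2$. Apply Lemma~\ref{lem:gs} to these weights, and output every $v'$ such that $p_{v'}$ is listed. The running time is polynomial in $N$, $\lambda$ and $|\F|^{L+2}$.

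Suppose that the batch passes, and take $(s,\xi)$ for which the true guesses have total score at least $\eta N$. Groups that are not large contribute at most $q^{2L+3}r_0\le\eta N/4$. Large groups whose true guess is not good contribute at most $\eta N/2$. Hence the large groups whose true guess is good contain at least $\eta N/4$ entries.

In each of these groups, maximality implies that the true guess agrees with some member of the family in some coordinate. The group therefore adds its size to a point on the graph of $p_v$. So this graph has weight at least $\eta N/4$.

It remains to bound $\sum_i\omega_i^2$. Each family has fewer than $\ell$ members by Lemma~\ref{lem:inner}, so the total weight is at most $\ell(L+2)N$. A group adds to any one point at most once, because its guesses are disjoint and $J_g$ determines $g$. For $g\in W$, the value $J_g$ also determines the color at step $h$. Every point thus has weight at most $N/q$, and
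\[
d\sum_i\omega_i^2\le\frac{d\,\ell(L+2)N^2}{q}<\Big(\frac{\eta N}{4}\Big)^2 .
\]
Lemma~\ref{lem:gs} therefore lists $p_v$.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:code}]
The circuit $\widetilde C$ contains $R$ and $Y=\Com(v)$. It runs the algorithm of Lemma~\ref{lem:decode} on the batch in its input, and searches the list for $v'$ with $\Com(v')=Y$. If there is none, it outputs $0$. Otherwise $v'=v$ by injectivity, and it evaluates $\Test^m$ using \eqref{eq:sched}. The circuits $b$, $w$ and $\widetilde C$ have size $2^{O(\log^3\lambda)}$.

For fixed $v$, distinct arguments of $b_g(e)$ and $w(h,e,a)$ read $R$ at distinct inputs. So (S1) follows from the pseudorandomness of $R$.

Suppose that $R$ satisfies the conclusion of Lemma~\ref{lem:inner}. If $\widetilde C$ finds $v$, its output is correct. If it does not, the batch does not pass by Lemma~\ref{lem:decode}, so the output $0$ is correct. This proves (S2).

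Finally, $R$ and a pair $(e,b(e))$ reveal $\mu_g$ for all $\lfloor\lambda/(L+2)\rfloor$ secret steps $g$. The circuit $\widetilde C$ is efficiently computable from $R$ and $Y$, and $R$ is independent of $v$. If $Y$ were a commitment to $0^\lambda$, these bits could be guessed with probability at most $2^{-\lfloor\lambda/(L+2)\rfloor}=2^{-\Omega(\lambda/\log\lambda)}$. The sub-exponential hiding of $\Com$ now gives (S3).
\end{proof}

\section{Proof of the main theorems}\label{app:main}
\begin{proof}[\bf Proof of Theorems~\ref{thm:free} and~\ref{thm:slot}]
For Theorem~\ref{thm:free}, take the free variant with $N$ and $B$ from Lemma~\ref{lem:ih}. For Theorem~\ref{thm:slot}, take the slotted variant with $N$ and $B$ from Lemma~\ref{lem:code}. In both cases $N\le n\le\poly(B,\lambda)$, which gives the stated bound on $n$. Part 1 of each theorem is then Lemma~\ref{lem:reg}.

For part 2, suppose that a learner with the stated running time solves $\cM$. Run it on $M^0_\zeta$ with uniform $\zeta$. Lemma~\ref{lem:force} gives $\Pr(V)\ge1/3$, while the corresponding case of Lemma~\ref{lem:sim} gives $\Pr(V)=o(1)$. This is a contradiction for all large $\lambda$.
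\end{proof}

\end{document}
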